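# Frequency Locking at a Coupling-Independent Rate under the Node-Wise Monotone Barrier Coupling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Mostajeran and Van Goffrier proved that oscillators under node-wise monotone barrier coupling converge to a phase-locked pattern. We strengthen their theorem with estimates that are independent of the coupling functions, the intrinsic frequencies and the initial state. The digraph must contain a spanning tree, and the barrier functions must be continuous and strictly increasing. We show that (1) the time integral of the largest frequency error is bounded by an explicit constant of the graph; (2) if the root component is reversible, for instance undirected, the worst-case error at time $t$ equals the mixing time divided by $t$, up to absolute constants; and (3) with a single leader, the optimal constants can be computed exactly. Reversibility cannot be dropped from (2).

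## 1. Introduction

For linear consensus, the speed of agreement can be read from the Laplacian matrix. For nonlinear coupling laws, convergence is known under weak hypotheses such as monotonicity [2] or sign preservation [3]. Rates, however, usually come from a lower bound on the slope of the nonlinearity, or are imposed through time-varying gains, as in funnel coupling [4].

On the circle, Lee, Mostajeran and Van Goffrier [1] proposed a node-wise coupling law modeled on neural central pattern generators, following an edge-wise design [5]. Barriers divide the state space into cells. Their main result [1, Theorem 1] concerns differentiable, strictly increasing barrier functions on a digraph with a spanning tree. It states that every solution stays in its cell, has a bounded input, and converges to a phase-locked pattern. The result is qualitative. The input bound depends on the trajectory, and the rate is set aside because it depends on the slopes [1, Remark 1]. Yet rapid switching between patterns is a main purpose of the law.

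In this paper, we show that the frequencies obey rate bounds in which the slopes do not appear at all. Let $\varepsilon(t)$ be the largest deviation of a frequency from the limiting one. Under the hypotheses of [1], with continuity in place of differentiability:

1. On every such digraph, $\int_0^\infty\varepsilon\,dt$ is at most an explicit constant determined by the Laplacian. Directed rings attain its order.
2. If the root component is reversible, then $\varepsilon(t)\le C\,t_{\rm mix}/t$, where $t_{\rm mix}$ is the mixing time of the graph and $C$ is absolute. This is optimal for each such graph, up to the value of $C$.
3. With a single leader, the best constants are $2\pi$ times Kemeny's constant for the integral, and $2\pi$ times a hitting time for the pointwise bound.

The closest estimates known to us are regularizing effects for nonlinear semigroups. On an undirected graph, the network is a convex gradient flow, and Brezis's theorem [6] gives a $1/t$ bound in an energy norm. Passing to individual agents loses a factor that can grow with the number $N$ of agents. On the unweighted complete graph, that route gives a constant of order $N^{-1/2}$, whereas the true order is $N^{-1}$. The gradient structure is also absent on general digraphs. The $1/t$ estimates of [7,8] require homogeneity or another structural condition on the nonlinearity.

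Several ideas in the proofs are borrowed. Kato's inequality and level-set energies are classical. The proof of the second result is a De Giorgi-type reduction of oscillation. It is a nonlinear counterpart of the relation between mixing and hitting large sets for reversible Markov chains [9,10], and a maximal inequality is used in that linear setting in [11]. The observation that a maximal function is subharmonic where it exceeds the original function is taken from Carneiro and Svaiter [12].

Section 2 motivates the estimates, and Section 3 introduces the graph quantities. Section 4 states the main theorem. Sections 5 and 6 treat optimality and design, and Section 7 concludes. The main theorem is proved in Appendix B, using the lemmas of Appendix A.

*Notation:* Inequalities, maxima and positive parts $a^+$ of vectors are taken componentwise. The vector of ones is $\mathbf 1$, and $\mathbf 1_A$ is the indicator of a set $A$. A scalar added to a vector is added to each component. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. For a vector $\zeta$, we write $\zeta(A)=\sum_{i\in A}\zeta_i$.

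## 2. Motivation of a Coupling-Independent Estimate

Consider one agent following a leader of frequency $\bar\omega$. Its phase lag $x\in(-\pi,\pi)$ obeys $\dot x=\bar\omega-h(x)$, where $h$ is an increasing barrier function. The error $\varepsilon=|\dot x|$ is nonincreasing, and $x$ moves monotonically in an interval of length $2\pi$. Hence
$$t\,\varepsilon(t)\le\int_0^\infty\varepsilon\,dt<2\pi,$$
whatever $h$ is. A large error cannot last, because there is little room between the barriers.

In a network, the lags need not be monotone, so the same room can be used many times. On a directed ring, for example, a wave can circulate for many revolutions. Our task is to bound this reuse for all coupling functions at once.

## 3. Graph Theoretical Preliminaries

Let $\mathcal G$ be a weighted digraph on $\mathcal N=\{1,\dots,N\}$, $N\ge2$, with $\alpha_{ij}>0$ if $i$ receives information from $j$, and $\alpha_{ij}=0$ otherwise. Its Laplacian acts by $(\mathcal L\psi)_i=\sum_j\alpha_{ij}(\psi_i-\psi_j)$. The matrix $-\mathcal L$ generates the random walk that jumps from $i$ to $j$ at rate $\alpha_{ij}$. See [13] for background.

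Suppose that $\mathcal G$ contains a spanning tree. Its roots form the unique independent strongly connected component $\mathcal S$, and $\mathcal F=\mathcal N\setminus\mathcal S$ is the set of followers. If $|\mathcal S|=1$, the root is called the *leader*. There is a unique $\zeta$ with $\zeta^T\mathcal L=0$ and $\zeta(\mathcal N)=1$. It is positive on $\mathcal S$ and zero on $\mathcal F$.

We call $\mathcal S$ *reversible* if $\zeta_i\alpha_{ij}=\zeta_j\alpha_{ji}$ for all $i,j\in\mathcal S$. This holds for a leader, and whenever the weights within $\mathcal S$ are symmetric. It places no condition on the followers.

Listing the roots first, write
$$\mathcal L=\begin{bmatrix}\mathcal L_s&0\\-\mathcal A&\mathcal L_f\end{bmatrix},\qquad G=\mathcal L_f^{-1}.$$
The entry $G_{ij}$ is the expected time that the walk from $i$ spends at $j$ before entering $\mathcal S$. Thus $0\le G_{ij}\le G_{jj}$ and $G_{jj}>0$. Also $G\mathcal A\mathbf 1=\mathbf 1$. We use the following quantities:

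- The *hitting times* $H_i=\sum_jG_{ij}$, $i\in\mathcal F$.
- The number $K_f=\operatorname{tr}G$, and the sum $K_s$ of the reciprocals of the nonzero eigenvalues of $\mathcal L_s$. Then *Kemeny's constant* $K=K_s+K_f$ is the corresponding sum for $\mathcal L$.
- The *mixing time* $t_{\rm mix}=\min\{t\ge0:\|e^{-t\mathcal L}-\mathbf 1\zeta^T\|\le1/2\}$. It is positive, since this norm is at least $1$ at $t=0$.

The matrix $Z=\int_0^\infty(e^{-t\mathcal L}-\mathbf 1\zeta^T)\,dt$ satisfies $\zeta^TZ=0$, and its $\mathcal S\times\mathcal S$ block has trace $K_s$. If $\zeta^Tg=0$, then $\|e^{-t\mathcal L}g\|\le2^{-\lfloor t/t_{\rm mix}\rfloor}\|g\|$, and therefore
$$\mathcal LZg=g,\qquad\|Zg\|\le2t_{\rm mix}\|g\|.\tag{1}$$
The same holds for vectors on $\mathcal S$, with the root blocks of $\mathcal L$ and $Z$. Taking $g=\mathbf 1_{\mathcal F}$ gives $H_i\le2t_{\rm mix}$.

Finally, strong connectivity gives the *maximum principle*: if $\mathcal L_s\psi\le0$ outside a nonempty set $Q\subseteq\mathcal S$, then $\psi$ attains its maximum on $Q$.

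## 4. Node-Wise Monotone Barrier Coupling Law

The network of [1] is
$$\dot\theta_i=\omega_i+f_i(\nu_i+\phi_i),\qquad\nu_i=\sum_j\alpha_{ij}(\theta_j-\theta_i),\tag{2}$$
with intrinsic frequencies $\omega_i$, phase biases $\phi_i$, and coupling functions $f_i$ extended $2\pi$-periodically from $(-\pi,\pi)$. We lift the phases to $\mathbb R^N$. For $n\in\mathbb Z^N$, define the cell
$$\Theta_n=\{\theta\in\mathbb R^N:\ x_i:=\nu_i+\phi_i-2\pi n_i\in(-\pi,\pi),\ i\in\mathcal N\}.$$
Integer weights make (2) well defined on the torus, but our estimates do not need them.

**Assumption 1.** The digraph $\mathcal G$ contains a spanning tree.

**Assumption 2.** Each $f_i:(-\pi,\pi)\to\mathbb R$ is continuous and strictly increasing, with $f_i(s)\to\pm\infty$ as $s\to\pm\pi$.

Put $h_i=\omega_i+f_i$ and $u=\dot\theta$. Inside a cell, (2) reduces to
$$\dot x=-\mathcal Lu,\qquad u_i=h_i(x_i).\tag{3}$$
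Conversely, every solution of (3) in $(-\pi,\pi)^N$ comes from (2), with $\omega=0$, $f=h$, $\phi=x(0)$ and $\theta(0)=0$.

**Theorem 1.** *Under Assumptions 1 and 2, each initial state in $\Theta_n$ gives a unique solution of (2), which stays in $\Theta_n$ for all $t\ge0$. There is a steady-state solution $\bar\omega t\mathbf 1+\Delta$ in $\Theta_n$ such that $\theta(t)-\bar\omega t\mathbf 1\to\Delta$. The frequency error*
$$\varepsilon(t)=\max_{i\in\mathcal N}|\dot\theta_i(t)-\bar\omega|$$
*is nonincreasing, and the following hold for all $t>0$.*

1. *On every such graph,*
$$t\,\varepsilon(t)\le\int_0^\infty\varepsilon(r)\,dr\le2\pi K_f+140(|\mathcal S|-1)K_s.\tag{4}$$
2. *If $\mathcal S$ is reversible, then, with an absolute constant $C$,*
$$\varepsilon(t)\le C\,\frac{t_{\rm mix}}t.\tag{5}$$
3. *If $|\mathcal S|=1$, then $\int_0^\infty\varepsilon\,dt\le2\pi K$, and*
$$|\dot\theta_i(t)-\bar\omega|\le\frac{2\pi H_i}t,\qquad i\in\mathcal F.\tag{6}$$

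*Proof.* Appendix B.1 gives existence, uniqueness, invariance and the monotonicity of $\varepsilon$. Appendix B.2 reduces the estimates to the roots and proves the third claim. Appendix B.3 proves the first claim and the convergence, and Appendix B.4 proves the second claim. ∎

**Remark 1.** The input of agent $i$ is at most $|\bar\omega-\omega_i|+\varepsilon(t)$ in absolute value, and in a given network $\bar\omega$ depends only on the cell. So Theorem 1 contains [1, Theorem 1]. It also bounds the input at each positive time uniformly over the cell, however close to a barrier the solution starts.

**Remark 2.** The proof gives $C=4\cdot10^9$, which we have not tried to optimize. The content of (5) is that $C$ depends on nothing, not even on $N$.

## 5. Analysis of the Locking Constants

For a fixed graph, define
$$\Gamma_\infty=\sup\ \sup_{t>0}t\,\varepsilon(t),\qquad\Gamma_1=\sup\int_0^\infty\varepsilon\,dt.$$
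The outer suprema run over all couplings satisfying Assumption 2, and all frequencies, biases and initial states. We have $\Gamma_\infty\le\Gamma_1$. Multiplying all the $h_i$ by a positive constant rescales time, so the worst-case error at each time $t$ is exactly $\Gamma_\infty/t$.

**Theorem 2.** *Under Assumption 1, the following hold. All lower bounds are obtained with smooth coupling functions.*

1. *On every graph, $\Gamma_\infty\ge\frac\pi2t_{\rm mix}$. Hence, if $\mathcal S$ is reversible, $\frac\pi2t_{\rm mix}\le\Gamma_\infty\le Ct_{\rm mix}$.*
2. *If $|\mathcal S|=1$, each constant in (6) is optimal, $\Gamma_\infty=2\pi\max_iH_i$, and $\Gamma_1=2\pi K$.*
3. *On the directed ring with unit weights, $N^2/20\le\Gamma_\infty\le\Gamma_1\le70N^2$, while $K=(N-1)/2$. Hence the factor $|\mathcal S|-1$ in (4) has the correct order.*
4. *There are directed rings with integer weights for which $\Gamma_\infty\ge N/20$, while $t_{\rm mix}$ is bounded independently of $N$. Hence (5) fails without reversibility.*

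*Proof.* For the first claim, fix $0<a<\pi$ and let $h_i(s)=s$ on $[-a,a]$. If $\|x(0)\|\le a$, then $u(t)=e^{-t\mathcal L}x(0)$ and $\bar\omega=\zeta^Tx(0)$. The norm defining $t_{\rm mix}$ equals $1/2$ at $t=t_{\rm mix}$, so some such $x(0)$ gives $\varepsilon(t_{\rm mix})=a/2$. Let $a\to\pi$.

For the second claim, give the leader frequency zero. For $j\in\mathcal F$, take smooth $\gamma_j>0$ on $[0,T]$ with $\dot\gamma_j<0$ and $\int_0^T\gamma_j\,dt<2\pi$. Define
$$x_j(t)=x_j(0)-\int_0^t\gamma_j\,dr,\qquad u_{\mathcal F}=G\gamma,$$
with $x_j(0)$ chosen so that $x_j$ stays in $(-\pi,\pi)$. Both $x_j$ and $u_j$ have negative derivatives. Thus $h_j=u_j\circ x_j^{-1}$ has a positive derivative on a compact interval, and extends to a smooth increasing barrier function. The curves then solve (3), with $\bar\omega=0$.

The choice $T=2\pi$, $\gamma_j=1-\delta t$ gives $Tu_i(T)\to2\pi H_i$ as $\delta\downarrow0$. Next, number the followers $1,\dots,N-1$, and take $T=1$ and $\gamma_j=2\pi k^je^{-k^jt}$ with $k>1$. Using $\varepsilon\ge G_{jj}\gamma_j$ on the disjoint intervals $(k^{-j-1/2},k^{-j+1/2})$, we get
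$$\int_0^1\varepsilon\,dt\ge2\pi\big(e^{-1/\sqrt k}-e^{-\sqrt k}\big)\operatorname{tr}G.$$
The right-hand side tends to $2\pi K$ as $k\to\infty$.

For the third claim, the nonzero eigenvalues are $1-e^{2\pi\mathrm ik/N}$, $1\le k<N$, and their reciprocals have real part $1/2$. This gives $K$, and (4) gives the upper bound. An induced norm dominates the spectral radius, so
$$t_{\rm mix}\ge\frac{\ln2}{1-\cos(2\pi/N)}\ge\frac{N^2\ln2}{2\pi^2}.\tag{7}$$
The first claim now gives the lower bound.

For the last claim, give weight $1$ to the ring edge received by agent 1, and weight $N$ to all the others. From any node, the walk reaches node 1 in mean time less than $1$. It is therefore at node 1 at time $2$ with probability at least $e^{-2}/2$. This common lower bound on one column of $e^{-2\mathcal L}$ bounds $t_{\rm mix}$ by an absolute constant.

Now let $h_1(s)=Ns$ on $[-3/N,3/N]$, and $h_i(s)=s$ on $[-3,3]$ for $i\ne1$. If $\|u(0)\|\le3$, then $u$ follows the linear dynamics of the unit-weight ring, accelerated by the factor $N$. The argument for the first claim and (7) give $\Gamma_\infty\ge3N\ln2/(4\pi^2)\ge N/20$. ∎

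## 6. Design for Rapid Switching

No coupling-independent rate is possible for the phases themselves, since scaling down all the $h_i$ slows the motion arbitrarily. With a lower bound on the slopes, Theorem 1 gives a switching time that is the same for every kick landing in a cell.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that $f_i(s)-f_i(s')\ge\kappa(s-s')$ for all $i$ and all $-\pi<s'<s<\pi$, where $\kappa>0$. Let $\Gamma\ge\Gamma_\infty$. Then, for every initial state in a cell, every integer $k\ge1$ and every $t\ge k\Gamma/\kappa$,*
$$\varepsilon(t)\le3^{1-k}\kappa,\qquad\|\theta(t)-\bar\omega t\mathbf 1-\Delta\|\le\tfrac32\,3^{1-k}\,\Gamma.$$

*Proof.* First, $\varepsilon(\Gamma/\kappa)\le\kappa$. Suppose that $M=\varepsilon(t_0)>0$, and put $x^*=\lim_{t\to\infty}x(t)$ and $a=3\kappa/M$. For $t\ge t_0$, we have $\|x(t)-x^*\|\le M/\kappa$. Hence
$$\tilde x(r)=a\big(x(t_0+r/a)-x^*\big),\qquad r\ge0,$$
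stays in $[-3,3]^N$. It solves (3) with $\tilde h_i(s)=h_i(x_i^*+s/a)$ on the closure of the range of $\tilde x_i$, extended to satisfy Assumption 2.

Thus $\varepsilon(t_0+r/a)\le\Gamma/r$. Taking $r=3\Gamma/M$ gives $\varepsilon(t_0+\Gamma/\kappa)\le M/3$. Iteration proves the first estimate, and integration proves the second. ∎

**Example 1.** The couplings $f_i(s)=g_i\tan(s/2)$ used in [1] have $\kappa=\frac12\min_ig_i$. On a unit-weight directed tree of depth $d$, we may take $\Gamma=2\pi d$. The bound on the phase error then falls by a factor of three every $4\pi d/\min_ig_i$ time units, regardless of the number of agents and their intrinsic frequencies.

## 7. Conclusions

Under continuous, strictly increasing barrier coupling on a digraph with a spanning tree, the graph alone bounds the frequency error. The optimal constants are exact for a single leader, and the optimal pointwise constant is of the order of the mixing time whenever the roots are reversible. For nonreversible roots, our bound has the correct order on directed rings, but we have not determined the order of $\Gamma_\infty$ for each individual graph.

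## Appendix A. Essential Lemmas

For $i,j\in\mathcal S$, put $w_{ij}=\zeta_i\alpha_{ij}$, so that $\sum_jw_{ij}=\sum_jw_{ji}$. For a nonempty proper subset $A\subset\mathcal S$, put $A^c=\mathcal S\setminus A$ and $w(A)=\sum_{i\in A,\,j\in A^c}w_{ij}$. Then $w(A)=w(A^c)$.

**Lemma A1.** *For every such $A$ and every vector $\psi$ on $\mathcal S$,*
$$w(A)\Big(\min_A\psi-\max_{A^c}\psi\Big)\le\sum_{i\in A}\zeta_i(\mathcal L_s\psi)_i\le w(A)\Big(\max_A\psi-\min_{A^c}\psi\Big).\tag{A1}$$
*Moreover, there are a node $o\in\mathcal S$ and numbers $\rho_j\ge0$, $j\in\mathcal S$, such that $\sum_j\zeta_j\rho_j\le2K_s$, and $w(A)\rho_j\ge1$ whenever $A$ contains exactly one of $j$ and $o$.*

*Proof.* By the balance of the weights, the middle term in (A1) equals $\sum_{i\in A,\,j\in A^c}(w_{ji}\psi_i-w_{ij}\psi_j)$. This gives both inequalities.

For $j\ne o$, put $g=\mathbf 1_{\{j\}}/\zeta_j-\mathbf 1_{\{o\}}/\zeta_o$ and $\psi=Zg$. By the maximum principle, $\psi$ is largest at $j$ and smallest at $o$. Define the commute times
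$$\rho_{jo}=\psi_j-\psi_o=\frac{Z_{jj}-Z_{oj}}{\zeta_j}+\frac{Z_{oo}-Z_{jo}}{\zeta_o},\qquad\rho_{oo}=0.$$
Applying (A1) to the side of the cut that contains $j$ gives $1\le w(A)\rho_{jo}$. Since $\zeta^TZ=0$, we have $\sum_{j,o}\zeta_j\zeta_o\rho_{jo}=2K_s$. Choose $o$ minimizing $\sum_j\zeta_j\rho_{jo}$, and set $\rho_j=\rho_{jo}$. ∎

**Lemma A2.** *Two solutions $x,\hat x$ of (3) satisfy, almost everywhere,*
$$\frac d{dt}(x-\hat x)^+\le-\mathcal L(u-\hat u)^+.\tag{A2}$$
*Consequently, $\zeta^T(x-\hat x)^+$ is nonincreasing, and $x(0)\le\hat x(0)$ implies $x(t)\le\hat x(t)$ for $t\ge0$, as long as both exist.*

*Proof.* Where $x_i>\hat x_i$, we have $u_i>\hat u_i$, and the inequality follows from (3) and $u_j-\hat u_j\le(u_j-\hat u_j)^+$. Where $x_i\le\hat x_i$, the left-hand side vanishes almost everywhere and the right-hand side is nonnegative.

Multiplying (A2) by $\zeta^T$ gives the monotonicity, and hence preservation of order on $\mathcal S$. Given order on $\mathcal S$, multiplying the follower rows by $G$ shows that $G(x-\hat x)^+_{\mathcal F}$ is nonincreasing. It is nonnegative and starts at zero, so order is also preserved on $\mathcal F$. ∎

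From now on, write $\beta_i=h_i^{-1}:\mathbb R\to(-\pi,\pi)$ and $\beta(c)=(\beta_i(c))_i$.

**Lemma A3.** *Let $x$ solve (3) on $I=[t_0,t_1]$, let $c\in\mathbb R$, and put*
$$v_i(t)=\Big(\max_{[t,t_1]}u_i-c\Big)^+.$$
*There are integrable functions $p_i\ge0$ such that $\mathcal Lv\le p$ almost everywhere on $I$, and*
$$\int_Ip_i\,dt\le\Big(\max_Ix_i-\beta_i(c)\Big)^+.$$

*Proof.* The function $X_i(t)=\max_{[t,t_1]}x_i$ is Lipschitz and nonincreasing. Put $U_i=h_i(X_i)$ and $p_i=-\frac d{dt}(X_i-\beta_i(c))^+$. The sign of $p_i$ and the integral bound are immediate.

Fix an interior time $t$ at which these functions are differentiable. If $v_i(t)=0$, then $(\mathcal Lv)_i\le0\le p_i$. Otherwise, $(\mathcal Lv)_i\le(\mathcal LU)_i$ and $p_i=-\dot X_i$, and there are two cases.

If $X_i(t)=x_i(t)$, then $X_i-x_i$ has a minimum at $t$, so $\dot X_i=\dot x_i$. Since $U\ge u$ with equality at $i$, we get $(\mathcal LU)_i\le(\mathcal Lu)_i=p_i$.

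If $X_i(t)>x_i(t)$, the maximum is attained at some $r\in(t,t_1]$, where $\dot x_i(r)\ge0$. Since $U(t)\ge u(r)$ with equality at $i$, we get $(\mathcal LU(t))_i\le(\mathcal Lu(r))_i\le0\le p_i$. ∎

## Appendix B. Proof of Theorem 1

### B.1. The Cell Is Positively Invariant

Peano's theorem gives local solutions of (3), and Lemma A2 gives uniqueness. Each $\beta(c)$ is a constant solution, so comparison yields
$$\beta\big(\min_iu_i(t_0)\big)\le x(t)\le\beta\big(\max_iu_i(t_0)\big),\qquad t\ge t_0.$$
Thus $x$ stays in a compact subset of $(-\pi,\pi)^N$ and exists for all time. Integrating $u$ gives the unique solution of (2).

The same comparison shows that $\max_iu_i$ is nonincreasing and $\min_iu_i$ is nondecreasing. This also holds over $\mathcal S$ alone, since the roots form a closed subsystem.

The quantity $\zeta^Tx=\zeta^T(\phi-2\pi n)$ is constant. As in [1, Theorem 2], define $\bar\omega$ as the unique solution of $\zeta^T\beta(\bar\omega)=\zeta^Tx$, and put $x^*=\beta(\bar\omega)$. Then
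$$\min_{\mathcal S}u_i\le\bar\omega\le\max_{\mathcal S}u_i.$$
Hence $\varepsilon$ and $\varepsilon_s=\max_{\mathcal S}|u_i-\bar\omega|$ are nonincreasing.

Subtracting $\bar\omega$ from all the $h_i$, we assume below that $\bar\omega=0$. The *reflection* $x\mapsto-x$, $h_i(s)\mapsto-h_i(-s)$ preserves the hypotheses, and turns upper bounds into lower bounds.

### B.2. Reduction to the Roots

Multiply the follower rows of the inequality in Lemma A3 by $G$. Since $G\mathcal A\ge0$ and $G\mathcal A\mathbf 1=\mathbf 1$, we obtain
$$v_i\le\max_{\mathcal S}v+\sum_{j\in\mathcal F}G_{ij}p_j,\qquad i\in\mathcal F.\tag{A3}$$

First take $c=\varepsilon_s(t_0)$, so that $v$ vanishes on $\mathcal S$. Integrate (A3), and use $v_i(t)\ge u_i(t_1)-c$ and $\int_Ip_j\,dt\le2\pi$. Together with reflection, this gives
$$|u_i(t_1)|\le\varepsilon_s(t_0)+\frac{2\pi H_i}{t_1-t_0},\qquad i\in\mathcal F.\tag{A4}$$

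Next take $c=0$ and $t_0=0$, and use $G_{ij}\le G_{jj}$. Integrating and letting $t_1\to\infty$, we get
$$\int_0^\infty\max_{\mathcal N}u_i\,dt\le\int_0^\infty\max_{\mathcal S}u_i\,dt+\sum_{j\in\mathcal F}G_{jj}(\pi-x_j^*).$$
The reflected inequality has $\pi+x_j^*$ in place of $\pi-x_j^*$. Adding the two gives
$$\int_0^\infty\varepsilon\,dt\le\int_0^\infty\Big(\max_{\mathcal S}u_i-\min_{\mathcal S}u_i\Big)dt+2\pi K_f.\tag{A5}$$

If $|\mathcal S|=1$, then $\varepsilon_s\equiv0$, and (A4) and (A5) prove the third claim. In estimating the roots below, we may therefore assume $|\mathcal S|\ge2$. In those estimates, all vectors and matrices are restricted to $\mathcal S$.

### B.3. The Integral Estimate and Convergence

Put $M(t)=\max_{\mathcal S}u_i(t)\ge0$, and take $o$ and $\rho_j$ from Lemma A1. For a level $\lambda>0$, define
$$E_\lambda(t)=\zeta^T\big(x(t)-\beta(\lambda)\big)^+,\qquad I_\lambda=\{t:\lambda<M(t)\le2\lambda\}.$$
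By Lemma A2, $E_\lambda$ is nonincreasing.

For $t\in I_\lambda$, the set $A=\{i:u_i(t)>\lambda\}$ is nonempty and proper. Let
$$\gamma_\lambda(t)=\min_Au_i-\max_{A^c}u_i$$
be the length of the frequency gap containing $\lambda$. By (3) and (A1), $-\dot E_\lambda\ge w(A)\gamma_\lambda$ almost everywhere on $I_\lambda$.

Let $A'$ be whichever of $A$ and $A^c$ does not contain $o$, and put $\mathcal S_r=\{j:\rho_j>r\}$. Lemma A1 gives
$$\gamma_\lambda\le(-\dot E_\lambda)\min_{j\in A'}\rho_j=\int_0^\infty(-\dot E_\lambda)\,\mathbf 1\{A'\subseteq\mathcal S_r\}\,dr.\tag{A6}$$

Define $m(\lambda)=\zeta^T(\beta(\lambda)-\beta(0))$ and
$$\Phi_r(\lambda)=\sum_{j\in\mathcal S_r}\zeta_j\big(\beta_j(\lambda)-\beta_j(0)\big)+\min\{m(\lambda),\,2\pi\zeta(\mathcal S_r)\}.$$
Both summands are nondecreasing in $\lambda$, and $0\le\Phi_r\le4\pi\zeta(\mathcal S_r)$. We claim that, for $t\in I_\lambda$,
$$A'\subseteq\mathcal S_r\quad\Longrightarrow\quad E_\lambda(t)\le\Phi_r(2\lambda)-\Phi_r(\lambda).\tag{A7}$$

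If $A'=A$, then $x\le\beta(2\lambda)$ shows that $E_\lambda$ is at most the increment of the first summand. If $A'=A^c$, the conservation law gives
$$m(\lambda)+E_\lambda=\zeta^T\big(\beta(\lambda)-x\big)^+\le2\pi\zeta(\mathcal S_r).$$
We also have $m(\lambda)+E_\lambda\le m(2\lambda)$. So $E_\lambda$ is at most the increment of the second summand, and (A7) follows.

For a nonnegative, nonincreasing, locally Lipschitz function $E$ and any $b\ge0$, we have $\int(-\dot E)\mathbf 1\{E\le b\}\,dt\le b$. Thus (A6) and (A7) imply
$$\int_{I_\lambda}\gamma_\lambda\,dt\le\int_0^\infty\big(\Phi_r(2\lambda)-\Phi_r(\lambda)\big)\,dr.$$
We integrate this against $d\lambda/\lambda$, using
$$\int_0^\infty\big(\Phi_r(2\lambda)-\Phi_r(\lambda)\big)\frac{d\lambda}\lambda=\big(\Phi_r(\infty)-\Phi_r(0)\big)\ln2$$
and $\int_0^\infty\zeta(\mathcal S_r)\,dr=\sum_j\zeta_j\rho_j\le2K_s$. Tonelli's theorem gives
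$$\int_0^\infty\int_{M(t)/2}^{M(t)}\gamma_\lambda(t)\,\frac{d\lambda}\lambda\,dt\le8\pi(\ln2)K_s.$$

When $M>0$, the root frequencies divide $[M/2,M]$ into at most $|\mathcal S|-1$ intervals, since one frequency equals $M$ and another is nonpositive. On each interval, $\gamma_\lambda$ is at least the length of that interval. By the Cauchy–Schwarz inequality, the inner integral is at least
$$\frac1M\cdot\frac{(M/2)^2}{|\mathcal S|-1}.$$
Therefore
$$\int_0^\infty M\,dt\le32\pi(\ln2)(|\mathcal S|-1)K_s\le70(|\mathcal S|-1)K_s.$$
Reflection, (A5) and the monotonicity of $\varepsilon$ prove (4).

In particular, $\dot\theta-\bar\omega\mathbf 1$ is integrable, so $\theta(t)-\bar\omega t\mathbf 1$ has a limit $\Delta$. Also $\varepsilon\to0$, so $x\to x^*\in(-\pi,\pi)^N$. Thus $\bar\omega t\mathbf 1+\Delta$ is a solution in $\Theta_n$.

### B.4. Reversible Roots

Put $\langle a,b\rangle=\sum_i\zeta_ia_ib_i$. Reversibility makes $\mathcal L$ self-adjoint for this inner product, with
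$$D(a,b):=\langle a,\mathcal Lb\rangle=\tfrac12\sum_{i,j}w_{ij}(a_i-a_j)(b_i-b_j).$$
Write $D(a)=D(a,a)$. We shall prove that, with $C_0=48\pi\cdot10^6$ and any $M>0$,
$$\varepsilon_s(t_0)\le M\quad\Longrightarrow\quad\varepsilon_s\big(t_0+C_0t_{\rm mix}/M\big)\le\tfrac{11}{12}M.\tag{A8}$$

Replace $x$, $u$ and $\mathcal L$ by $x/(2\pi)$, $6u/M$ and $t_{\rm mix}\mathcal L$, and measure time from $t_0$ in units of $12\pi t_{\rm mix}/M$. Equation (3) keeps its form. Now $|u_i|\le6$, each $x_i$ ranges in an interval of length $1$, and (1) reads $\|Zg\|\le2\|g\|$. By reflection and monotonicity, it suffices to find a time before $4\cdot10^6$ at which $\max_iu_i\le11/2$.

We first record a bound on time averages. Any solution of the normalized system, with its own limiting frequency $\bar\omega$, satisfies
$$\int_t^{t'}(u_i-\bar\omega)\,dr\le4,\qquad t\le t'.\tag{A9}$$
Indeed, $\eta(r)=Z(x(t)-x^*)-\int_t^r(u-\bar\omega)$ satisfies $\mathcal L\eta(r)=x(r)-x^*$. At an index minimizing $\eta$, this gives $x_i\le x_i^*$, and hence $\dot\eta_i\ge0$. So $\min_i\eta_i$ is nondecreasing. Since $\|\eta(t)\|\le2$, we get $\eta_i(t)-\eta_i(t')\le4$, which is (A9).

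Return to the given solution, for which $\bar\omega=0$. Define
$$\mu_i=\int_{\beta_i(1)}^{\beta_i(5)}(h_i(s)-1)\,ds,\qquad B=\zeta^T\mu>0,\qquad P(t)=\zeta^T\big(x(t)-\beta(5)\big)^+.$$
Then $\beta_i(5)-\beta_i(2)\le\mu_i\le4$, and $P$ is nonincreasing.

**Step 1: $P(9)\le45B$.** Since $\zeta^Tx=\zeta^T\beta(0)$, we can choose $\hat x(0)$ between $x(0)$ and $\max\{x(0),\beta(2)\}$ with $\zeta^T\hat x(0)=\zeta^T\beta(2)$. The resulting solution has limiting frequency $2$, and satisfies $\hat x\ge x$ and $\hat u\le6$.

Put $y=\hat x-\beta(2)$ and $v=\hat u-2$. Their components have the same signs, $v\le4$, and $\dot y=-\mathcal Lv$. Define
$$\psi(t)=Zy(0)-2+\int_0^t(1-v)\,dr,\qquad J=\langle y^+,\psi^+\rangle.$$
Then $\mathcal L\psi=y$ and $-4\le\psi(0)\le0$, so $J(0)=0$. By (A9), $\psi(t)\ge t-8$.

Let $\chi$ be the indicator of $\{i:\psi_i>0\}$. Componentwise, $\mathcal L\psi^+\le\chi\,\mathcal L\psi\le\chi y^+$. Using (A2), self-adjointness and $4-v^+\ge0$, we obtain almost everywhere
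$$\begin{aligned}\dot J&\le-\langle\mathcal Lv^+,\psi^+\rangle+\langle\chi y^+,1-v\rangle\\&=\langle4-v^+,\mathcal L\psi^+\rangle+\langle\chi y^+,1-v\rangle\le\langle\chi y^+,5-2v\rangle.\end{aligned}$$

If $v_i\ge3$, then $y_i^+(5-2v_i)\le-(x_i-\beta_i(5))^+$. If $v_i<3$, then $y_i^+(5-2v_i)\le5\mu_i$ and $(x_i-\beta_i(5))^+=0$. Hence $\dot J\le5B$ almost everywhere, and $\dot J\le5B-P$ for almost every $t>8$, when $\chi=\mathbf 1$. It follows that
$$0\le J(9)\le45B-P(9).$$

**Step 2: choice of a time window.** Put
$$V(t)=\sum_i\zeta_i\int_{\beta_i(1)}^{x_i(t)}(h_i(s)-1)^+ds,\qquad q(t)=D\big((u(t)-1)^+\big).$$
We have $V(9)\le B+5P(9)\le226B$, and $\dot V=-D((u-1)^+,u)\le-q$. Therefore $\int_9^\infty q\,dt\le226B$.

Let $b(t)=\sum_{i:\,u_i(t)\le1}\zeta_i\mu_i$. Since $u\ge-6$, we have $\langle\mu,u\rangle\ge B-7b$. Set $\tau=1024$ and $T=3616\,\tau$. By (A9) and the bound on $q$,
$$\int_9^{9+T}b\,dt\ge\frac{B(T-4)}7\ge\frac{BT}8,\qquad\int_9^{9+T}\tau q\,dt\le\frac{BT}{16}.$$
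Hence some $t_1\in[9,9+T]$ satisfies
$$b(t_1)-\tau q(t_1)\ge B/16.\tag{A10}$$
In particular, $\tau q(t_1)\le B$. Let $I=[t_1,t_1+\tau]$.

**Step 3: a maximal inequality.** Put $z=\max\{u(t_1),\mathbf 1\}$, so that $D(z)=q(t_1)$. For $t\in I$, define
$$\bar x_i(t)=\max\Big\{\beta_i(z_i),\max_{[t_1,t]}x_i\Big\},\qquad\bar u_i=h_i(\bar x_i),$$
$$W(t)=\sum_i\zeta_i\int_{\beta_i(z_i)}^{\bar x_i(t)}(h_i(s)-z_i)\,ds.$$

For almost every $t$ with $\bar u_i(t)>z_i$, we claim that $\dot{\bar x}_i\le-(\mathcal L\bar u)_i$. If $\bar x_i(t)=x_i(t)$, then $\dot{\bar x}_i=-(\mathcal Lu)_i\le-(\mathcal L\bar u)_i$. Otherwise $\dot{\bar x}_i=0$, and the maximum is attained at some $r\in(t_1,t)$. There $\dot x_i(r)=0$, so $(\mathcal L\bar u(t))_i\le(\mathcal Lu(r))_i=0$.

Indices with $\bar u_i=z_i$ contribute nothing to $\dot W$. Consequently,
$$\dot W\le-D(\bar u-z,\bar u)=\tfrac14D(z)-D\big(\bar u-\tfrac12z\big)\le q(t_1).$$
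Since $W(t_1)=0$, this yields
$$W(t_1+\tau)\le\tau q(t_1).\tag{A11}$$

Let $Q$ be the set of agents with $u_i\le5$ throughout $I$. An agent outside $Q$ with $u_i(t_1)\le1$ contributes at least $\zeta_i\mu_i$ to $W(t_1+\tau)$. By (A10) and (A11), $\sum_{i\in Q}\zeta_i\mu_i\ge B/16$. Since $\mu_i\le4$,
$$\zeta(Q)\ge B/64.\tag{A12}$$

**Step 4: the set $Q$ acts as a leader.** Put $k_i=(\max_Ix_i-\beta_i(5))^+\in[0,1]$. This vector vanishes on $Q$. The agents with $z_i\le4$ contribute at most $W(t_1+\tau)\le B$ to $\zeta^Tk$.

To treat the other agents, apply $\|Zg\|\le2\|g\|$ to eigenvectors. It shows that all nonzero eigenvalues of $\mathcal L$ are at least $1/2$, so
$$\sum_i\zeta_i(z_i-\zeta^Tz)^2\le2q(t_1).$$
On at least one of the sets $\{z=1\}$ and $\{z>4\}$, we have $|z_i-\zeta^Tz|\ge3/2$ throughout. That set has $\zeta$-mass at most $q(t_1)$. By (A10), the first set has mass at least $b(t_1)/4>q(t_1)$. Hence $\zeta(\{z>4\})\le q(t_1)\le B$, and (A12) gives
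$$\zeta^Tk\le2B\le128\,\zeta(Q).$$

The vector $g=k-(\zeta^Tk/\zeta(Q))\mathbf 1_Q$ therefore satisfies $\zeta^Tg=0$ and $\|g\|\le128$. Adding a constant to $Zg$, we obtain $\xi$ with $\mathcal L\xi=g$ and $0\le\xi\le512$.

Apply Lemma A3 on $I$ with $c=5$, and let $\varphi$ be the integral over $I$ of the vector $v$ in that lemma. Then $\mathcal L\varphi\le k$, and $\varphi=0$ on $Q$. The maximum principle applied to $\varphi-\xi$ gives $\varphi\le512$. Finally,
$$\tau\big(u_i(t_1+\tau)-5\big)\le\varphi_i\le512,$$
so $u_i(t_1+\tau)\le11/2$ for every root $i$. Since $t_1+\tau\le9+T+\tau<4\cdot10^6$, this proves (A8).

**Step 5: iteration.** Return to the original units, and put $M_j=(11/12)^j\varepsilon_s(0)$. If $\varepsilon_s(t)>0$, choose $j\ge0$ with $M_{j+1}<\varepsilon_s(t)\le M_j$. By (A8),
$$t<\sum_{l=0}^j\frac{C_0t_{\rm mix}}{M_l}\le\frac{12C_0t_{\rm mix}}{M_j}.$$
Hence $t\,\varepsilon_s(t)\le12C_0t_{\rm mix}$ for all $t>0$. Using (A4) on $[t/2,t]$ and $H_i\le2t_{\rm mix}$, we conclude that
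$$t\,\varepsilon(t)\le(24C_0+8\pi)\,t_{\rm mix}\le4\cdot10^9\,t_{\rm mix}.$$
This proves (5) and completes the proof of Theorem 1. ∎
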